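# Sharp duality for the gap between two prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Nacry and Thibault expressed the distance from a point to a prox-regular subset of a Hilbert space as a maximum over separating balls. We replace the point by a second prox-regular set. Let $S_1,S_2$ be $r$-prox-regular sets at distance $\delta$ from each other, with $0<\delta<r<+\infty$. We prove that they can be covered by unions of closed balls of radii $\rho_1$ and $\rho_2$ which are still at distance $\delta$, provided that $(\delta+2\rho_1)(\delta+2\rho_2)\le\delta(2r-\delta)$. In dimension at least three this condition cannot be weakened, and we also find the exact condition for unequal prox-regularity constants. We then construct a separating hypersurface at distance $\delta/2$ from both sets, with tangent balls of radius $\sqrt{\delta r}/16$ on both sides. In dimension at least three this radius is optimal up to an absolute factor.

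**Mathematics Subject Classification** 49J52 · 49J53 · 52A30

## 1 Introduction

**Context and motivations.** Federer's sets of positive reach [7] reappear as the weakly convex sets of Vial [11], the proximally smooth sets of Clarke, Stern and Wolenski [5], and the uniformly prox-regular sets of Poliquin, Rockafellar and Thibault [9]. For these sets, complements of balls play the part that half-spaces play in convex analysis.

Building on their separation theorem [2], Adly, Nacry and Thibault turned this analogy into an exact formula [1, Theorem 7]. Suppose that $S$ is $r$-prox-regular in a Hilbert space and $0<d_S(x)<r<+\infty$. Then $d_S(x)$ is the largest distance from $x$ to the complement of an open ball which contains $x$ and misses $S$. Exactly one ball of radius $r$ attains the maximum.

The separation theorems we know for two sets require one of them to be strongly convex, or a summand of a ball. In this direction, which goes back to Vial [11], Balashov and Ivanov [3] separate a weakly convex set from a strongly convex one by a sphere. Ivanov and Lopushanski [8] separate a prox-regular or weakly convex set from a summand of a ball or quasiball in a Banach space. When both sets are merely prox-regular, a separating sphere need not exist, as two linked circles show. We are not aware of an earlier duality formula with balls on both sides in that situation.

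**Contributions.** Write $\operatorname{gap}(A,A'):=\inf\{\|x-x'\|:x\in A,\ x'\in A'\}$. Two closed convex sets with positive gap have the following properties.

$(\pi_1)$ They can be covered by unions of balls of prescribed radii without decreasing the gap.

$(\pi_2)$ Their gap is the maximum, over separating hyperplanes, of the sum of their gaps to the hyperplane.

We extend both properties to an $r_1$-prox-regular set $S_1$ and an $r_2$-prox-regular set $S_2$ whose gap satisfies $0<\delta<\min\{r_1,r_2\}$. The sets may be unbounded or disconnected, and the gap need not be attained.

Theorem 2 proves $(\pi_1)$ for all radii $\rho_1,\rho_2\ge0$ such that
$$
\frac{\rho_1}{r_2-\delta}+\frac{\rho_2}{r_1-\delta}+\frac{\rho_1\rho_2}{\delta}\Big(\frac1{r_1-\delta}+\frac1{r_2-\delta}\Big)\le1. \tag{1}
$$
The theorem of [1] is the case where $S_2$ is a point and $(\rho_1,\rho_2)=(0,r_1-\delta)$. Applying that theorem at each point of each set does not give the general case, because the two resulting families of balls may overlap.

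Theorem 3 proves $(\pi_2)$, when $r:=\min\{r_1,r_2\}$ is finite, for hypersurfaces with tangent balls of radius $\sqrt{\delta r}/16$ on both sides. By comparison, the level set $\{d_{S_2}=\delta/2\}$ only guarantees the radius $\delta/2$.

Theorem 4 shows that, in dimension at least three, (1) is exactly the range of radii that work for all such pairs. It also shows that $1/16$ cannot be replaced by a number larger than $1/\sqrt2$. We do not determine the best constant between these two values.

**Organization.** Section 2 fixes the notation. Section 3 treats coverings by balls and Sect. 4 separating hypersurfaces. Section 5 contains the extremal example.

## 2 Notation and preliminaries

Throughout, $X$ is a real Hilbert space with closed unit ball $\mathbb B$, and $B(x,\rho)$ is the open ball with center $x$ and radius $\rho$. We put $t^+:=\max\{t,0\}$ and $1/\infty:=0$.

### 2.1 Distance function and proximal normals

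For a nonempty set $S$, let $d_S$ be its distance function and $U_r(S):=\{d_S<r\}$. We write $P_S(x)$ for the nearest point of $S$ to $x$ when it exists and is unique. A vector $v$ is a *proximal normal* to $S$ at $x\in S$ if $x$ is a nearest point of $S$ to $x+tv$ for some $t>0$.

### 2.2 Prox-regularity

**Definition 1.** Let $r\in\,]0,+\infty]$. A nonempty closed set $S$ is *$r$-prox-regular* if $d_S(x+tv)=t$ for every $x\in S$, every unit proximal normal $v$ at $x$ and every real $t\in[0,r]$.

For $r=+\infty$ these are the nonempty closed convex sets. We use the following standard facts; see [9] and [10, Chapter 15].

**Theorem 1.** *For a nonempty closed set $S$, the following are equivalent.*

(a) *$S$ is $r$-prox-regular.*

(b) *$\langle v,x'-x\rangle\le\frac1{2r}\|x'-x\|^2$ for all $x,x'\in S$ and all unit proximal normals $v$ at $x$.*

(c) *$P_S$ is well defined and continuous on $U_r(S)$.*

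*In that case $P_S$ is $(1-t/r)^{-1}$-Lipschitz on $U_t(S)$ for $0<t<r$. Moreover, $d_S$ is Fréchet differentiable on $U_r(S)\setminus S$, with $\nabla d_S(x)=(x-P_S(x))/d_S(x)$.*

## 3 Gap between two prox-regular sets

In this section $S_i$ is $r_i$-prox-regular, with $r_i\in\,]0,+\infty]$, and
$$
0<\delta:=\operatorname{gap}(S_1,S_2)<\min\{r_1,r_2\}.
$$
The pair $(i,j)$ always stands for $(1,2)$ or $(2,1)$. Define
$$
\chi_r(t):=\int_0^t(1-\tau/r)^+\,d\tau,\qquad F_i:=\chi_{r_i}\circ d_{S_i}.
$$
On $U_{r_i}(S_i)$ we have $F_i=d_{S_i}-d_{S_i}^2/(2r_i)$, the quantity represented in [1, Theorem 6]. Let $\partial F_i(p)$ denote the set of $v\in X$ such that
$$
F_i(y)\ge F_i(p)+\langle v,y-p\rangle-\frac1{2r_i}\|y-p\|^2\quad\text{for all }y\in X. \tag{2}
$$

**Lemma 1.** (a) *The function $F_i+\frac1{2r_i}\|\cdot\|^2$ is convex and continuous.*

(b) *If $v\in\partial F_i(p)$, then $\|v\|\le1$. If also $p\notin S_i$, then $\|v\|^2=1-2F_i(p)/r_i$.*

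(c) *For all $p,q\in X$, one has $F_i(p)+F_j(q)+\frac1{2\delta}\|q-p\|^2\ge\frac\delta2$.*

**Proof.** (a) If $r_i=+\infty$, then $F_i$ is the distance to a convex set. Otherwise,
$$
F_i(x)=\max\Big\{0,\ \sup_{d_{S_i}(c)\ge r_i}\frac{r_i^2-\|x-c\|^2}{2r_i}\Big\}.
$$
Indeed, every $c$ in the supremum satisfies $\|x-c\|\ge(r_i-d_{S_i}(x))^+$. Equality holds for $c=x$ if $d_{S_i}(x)\ge r_i$, and for $c=P_{S_i}(x)+r_i\nabla d_{S_i}(x)$ if $0<d_{S_i}(x)<r_i$. Adding $\|x\|^2/(2r_i)$ gives a supremum of convex functions.

(b) The function $F_i$ is $1$-Lipschitz, which gives the first claim. At $p\notin S_i$ it is differentiable, with a gradient of norm $(1-d_{S_i}(p)/r_i)^+$. This follows from Theorem 1 if $d_{S_i}(p)<r_i$, and from $|F_i(y)-F_i(p)|\le\|y-p\|^2/(2r_i)$ otherwise. By (2), $v$ is this gradient.

(c) Put $t=d_{S_i}(p)$ and $t'=d_{S_j}(q)$. The function $\chi_\delta$ is subadditive and lies below $\chi_{r_1}$ and $\chi_{r_2}$. Hence
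$$
F_i(p)+F_j(q)\ge\chi_\delta(t+t')=\frac\delta2-\frac{((\delta-t-t')^+)^2}{2\delta}.
$$
Finally, $\|q-p\|\ge(\delta-t-t')^+$. □

For convex sets, one direction separates $S_1$ from $S_2$ everywhere. Here the direction must depend on the point, and we select it by a convex minimization.

**Lemma 2.** *Let $\lambda,\mu$ be reals with $\lambda\ge1/r_i$, $1/r_j\le\mu<1/\delta$ and $\lambda+\mu>0$. For each $x\in S_i$ there are $u\in X$ and $n\in\mathbb B$ such that, with $p:=x+u$ and $q:=p+\delta n$,*
$$
n-\lambda u\in\partial F_i(p),\qquad -n-\mu u\in\partial F_j(q). \tag{3}
$$
*Moreover, the numbers*
$$
\sigma:=\tfrac12(1-\|n\|^2),\quad \varepsilon:=F_i(p)+F_j(q)-\delta\sigma,\quad \zeta:=\langle n,u\rangle+\tfrac\mu2\|u\|^2-F_i(p)
$$
*are nonnegative and satisfy*
$$
(1-\delta/r_j)\,\sigma\le\varepsilon/r_j+\mu\zeta. \tag{4}
$$

**Proof.** By Lemma 1(a) and the nonnegativity of $F_1,F_2$, the function
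$$
(p,q)\mapsto(1-\delta\mu)\Big(F_i(p)+\frac\lambda2\|p-x\|^2+\frac{\|q-p\|^2}{2\delta}\Big)+F_j(q)+\frac\mu2\|q-x\|^2
$$
is convex, continuous and coercive. Take a minimizer $(p,q)$, and set $u=p-x$ and $n=(q-p)/\delta$. The optimality conditions in $p$ and in $q$ are (3).

Lemma 1(c) gives $\varepsilon\ge0$. Taking $y=x$ and $v=n-\lambda u$ in (2), we get
$$
\langle n,u\rangle\ge F_i(p)+\Big(\lambda-\frac1{2r_i}\Big)\|u\|^2\ge F_i(p)+\frac\lambda2\|u\|^2. \tag{5}
$$
Thus $\zeta\ge0$ and $\|n\|\le\|n+\mu u\|\le1$.

If $\|n\|=1$, then (4) is clear. Suppose $\|n\|<1$. By (5),
$$
\|n-\lambda u\|^2\le\|n\|^2-2\lambda F_i(p)<1-2F_i(p)/r_i,
$$
so Lemma 1(b) forces $p\in S_i$. Since $\|q-p\|<\delta$, we have $q\notin S_j$. Lemma 1(b) now gives
$$
1-2F_j(q)/r_j=\|n+\mu u\|^2=\|n\|^2+2\mu\zeta.
$$
As $F_j(q)=\varepsilon+\delta\sigma$, this is (4) with equality. □

We next choose the parameters. Suppose that $\rho_1,\rho_2>0$ satisfy (1) with equality, so that at least one $r_i$ is finite. Put
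$$
R:=\delta+\rho_1+\rho_2,\quad H:=\frac{\rho_1\rho_2}\delta,\quad \theta_i:=\frac{\rho_i+H}{r_j-\delta},\quad c_i:=\rho_i+\delta\theta_i,\quad m_i:=\frac{\rho_iR}{r_j-\delta}.
$$
Then
$$
\theta_1+\theta_2=1,\qquad c_1+c_2=R,\qquad (c_i+H)/r_j=\theta_i. \tag{6}
$$

**Lemma 3.** *With this notation, there are $h_1,h_2>0$ with $h_1+h_2=H$ such that, for $i=1,2$,*
$$
c_i+h_i-h_j\ge m_i\qquad\text{and}\qquad c_i\,\frac{c_i+h_i}{c_i+H}\ge m_i.
$$

**Proof.** Let $t_i:=\rho_i/r_i$ and $b_i:=1-\rho_i/(r_j-\delta)\ge\theta_j$. From $\delta\theta_i=\rho_i(\delta+\rho_j)/(r_j-\delta)$ and (6) we obtain
$$
c_i-m_i=\rho_ib_i,\qquad \frac{c_i}{c_i+H}=\frac{\rho_i(1+t_j)}{\rho_i+H},\qquad b_i(\rho_i+H)=H+\rho_i\theta_j\ge H.
$$
It therefore suffices to have
$$
h_j-h_i\le\rho_ib_i\qquad\text{and}\qquad(1+t_j)h_j\le H.
$$
If $t_1,t_2\le1$, take $h_1=h_2=H/2$.

Otherwise, say $t_2>1$, and take $h_2=H/(1+t_2)$ and $h_1=t_2h_2$. Since $t_1t_2\le\theta_1\theta_2\le1$, we have $(1+t_1)h_1\le H$. Also
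$$
0<h_1-h_2\le H\le t_2H\le\rho_2\theta_1\le\rho_2b_2. \qquad\square
$$

Fix such $h_1,h_2$ and set
$$
\lambda_i:=\frac{H}{r_ih_i},\qquad \mu_i:=\frac{\theta_i}{c_i+h_i}=\frac1{r_j}\cdot\frac{c_i+H}{c_i+h_i}. \tag{7}
$$
These numbers satisfy the assumptions of Lemma 2, because $h_i<H$ and $\delta\theta_i<c_i$. For each $x\in S_i$, let $n_i(x)\in\mathbb B$ be a vector given by that lemma with these parameters.

**Proposition 1.** *Let $\rho_1,\rho_2>0$ satisfy (1) with equality. For all $x_i\in S_i$ and $\rho_i'\in[0,\rho_i]$,*
$$
\big\|\big(x_1-\rho_1'n_1(x_1)\big)-\big(x_2-\rho_2'n_2(x_2)\big)\big\|\ge\delta+\rho_1'+\rho_2'.
$$

**Proof.** By the triangle inequality, it suffices to treat $\rho_i'=\rho_i$. Attach the index $i$ to all the objects that Lemma 2 associates with $x_i$, and put
$$
k_i:=x_i-\rho_in_i,\qquad \xi_i:=x_j-x_i-\delta n_i,\qquad z_i:=\xi_i-u_i.
$$
Then $x_j-q_i=z_i$ and $p_j-q_i=z_i+u_j$.

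Apply (2) to $F_j$ with the subgradients (3): at $q_i$ with $y=x_j$, at $q_i$ with $y=p_j$, and at $p_j$ with $y=q_i$. This gives
$$
\begin{aligned}
F_j(q_i)-\langle n_i,z_i\rangle&\le\mu_i\langle u_i,z_i\rangle+\tfrac1{2r_j}\|z_i\|^2,\\
F_j(q_i)-F_j(p_j)-\langle n_i,p_j-q_i\rangle&\le\mu_i\langle u_i,z_i+u_j\rangle+\tfrac1{2r_j}\|z_i+u_j\|^2,\\
F_j(p_j)-F_j(q_i)-\langle n_j,p_j-q_i\rangle&\le-\lambda_j\langle u_j,z_i+u_j\rangle+\tfrac1{2r_j}\|z_i+u_j\|^2.
\end{aligned}
$$
Multiply these inequalities by $c_i$, $h_i$ and $h_j$ respectively, and add them. By (6) and (7), the right-hand side of the sum equals
$$
\frac{\theta_i}2\big(\|\xi_i\|^2-\|u_i\|^2\big)+h_i\mu_i\langle u_i,u_j\rangle-\frac H{2r_j}\|u_j\|^2.
$$
Since $h_i\mu_i\le H/r_j$ and $2\langle u_i,u_j\rangle\le\|u_i\|^2+\|u_j\|^2$, this is at most
$$
\frac{\theta_i}2\|\xi_i\|^2-\frac{c_i\mu_i}2\|u_i\|^2.
$$

Now add the resulting inequalities for $i=1$ and $i=2$, using $(p_2-q_1)+(p_1-q_2)=-\delta(n_1+n_2)$. With $\kappa_i:=c_i+h_i-h_j$, we get
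$$
\sum_i\big(\kappa_i(\varepsilon_i+\delta\sigma_i)+c_i\zeta_i\big)\le Q, \tag{8}
$$
where
$$
Q:=\sum_i\Big(\frac{\theta_i}2\|\xi_i\|^2+c_i\langle n_i,\xi_i\rangle\Big)-\delta\langle h_1n_1+h_2n_2,\,n_1+n_2\rangle.
$$
Expand $Q$ using $\theta_1+\theta_2=1$, $c_i-\delta\theta_i=\rho_i$ and $\delta H=\rho_1\rho_2$. The result is
$$
Q=\frac12\|k_1-k_2\|^2-\frac12\sum_i\gamma_i\|n_i\|^2,
$$
where
$$
\gamma_i:=\rho_i^2+2\delta(c_i+h_i)-\delta^2\theta_i=\delta\kappa_i+\rho_iR.
$$
Since $\kappa_1+\kappa_2=R$, we have $\gamma_1+\gamma_2=R^2$. Substituting $\|n_i\|^2=1-2\sigma_i$ turns (8) into
$$
\frac12\big(\|k_1-k_2\|^2-R^2\big)\ge\sum_i\big(\kappa_i\varepsilon_i+c_i\zeta_i-\rho_iR\,\sigma_i\big).
$$
Each summand is nonnegative, because (4), (7) and Lemma 3 give
$$
\rho_iR\,\sigma_i\le m_i\Big(\varepsilon_i+\frac{c_i+H}{c_i+h_i}\,\zeta_i\Big)\le\kappa_i\varepsilon_i+c_i\zeta_i.
$$
Hence $\|k_1-k_2\|\ge R$. □

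We can now extend $(\pi_1)$.

**Theorem 2.** *Let $S_i\subset X$ be $r_i$-prox-regular, with $r_i\in\,]0,+\infty]$ and $0<\delta:=\operatorname{gap}(S_1,S_2)<\min\{r_1,r_2\}$. If the reals $\rho_1,\rho_2\ge0$ satisfy (1), then*
$$
\delta=\max\big\{\operatorname{gap}(K_1+\rho_1\mathbb B,\ K_2+\rho_2\mathbb B):\ K_i\subset X,\ S_i\subset K_i+\rho_i\mathbb B\big\}. \tag{9}
$$
*Further, let $(K_1,K_2)$ attain the maximum, and let $x_i\in S_i$ satisfy $\|x_1-x_2\|=\delta$. Then the only point of $K_i$ within distance $\rho_i$ of $x_i$ is*
$$
k_i=x_i+\frac{\rho_i}{\delta}(x_i-x_j). \tag{10}
$$

**Proof.** Enlarging two sets cannot increase their gap. So we only need admissible sets $K_1,K_2$ with $\operatorname{gap}(K_1,K_2)\ge\delta+\rho_1+\rho_2$. If $r_1=r_2=+\infty$, replace both by a finite number large enough for (1) to hold.

Suppose first that $\rho_1,\rho_2>0$. For some $t\ge1$, the radii $t\rho_1,t\rho_2$ satisfy (1) with equality. With the corresponding maps $n_i$, Proposition 1 shows that $K_i:=\{x-\rho_in_i(x):x\in S_i\}$ are as required.

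Suppose next that one radius vanishes, say $\rho_1=0$, so that $\delta+\rho_2\le r_1$. For $x\in S_2$, put $k(x)=x$ if $d_{S_1}(x)\ge\delta+\rho_2$. Otherwise put
$$
k(x)=P_{S_1}(x)+(\delta+\rho_2)\nabla d_{S_1}(x).
$$
In both cases $\|k(x)-x\|\le\rho_2$ and $d_{S_1}(k(x))\ge\delta+\rho_2$. Take $K_1=S_1$ and $K_2=k(S_2)$.

For the last assertion, let $k_i\in K_i$ satisfy $\|k_i-x_i\|\le\rho_i$. Then
$$
\delta+\rho_1+\rho_2\le\|k_2-k_1\|\le\|k_2-x_2\|+\|x_2-x_1\|+\|x_1-k_1\|\le\delta+\rho_1+\rho_2.
$$
Equality in the triangle inequality gives (10). □

**Remark 1.** Take $S_1=S$, $r_1=r<+\infty$, $S_2=\{x\}$, $r_2=+\infty$ and $(\rho_1,\rho_2)=(0,r-\delta)$. Theorem 2 gives a unique $k$ with $\|k-x\|\le r-\delta$ and $d_S(k)\ge r$. The set $X\setminus B(k,r)$ contains $S$ and lies at distance $d_S(x)$ from $x$. This recovers the distance formula and the uniqueness statement of [1, Theorem 7].

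## 4 Separating hypersurfaces

To extend $(\pi_2)$ we use a class of hypersurfaces that includes hyperplanes and large spheres.

**Definition 2.** Let $s>0$. A set $\Sigma$ is an *$s$-regular hypersurface separating $S_1$ and $S_2$* if $X$ is the disjoint union of $\Sigma$ and two open sets $\Omega_1\supset S_1$, $\Omega_2\supset S_2$, and each $z\in\Sigma$ admits a unit vector $\nu(z)$ with
$$
B(z-s\nu(z),s)\subset\Omega_1,\qquad B(z+s\nu(z),s)\subset\Omega_2.
$$

For $z,z'\in\Sigma$ we then have
$$
|\langle\nu(z),z'-z\rangle|\le\frac{\|z'-z\|^2}{2s},\qquad \|\nu(z')-\nu(z)\|\le\frac{\|z'-z\|}{s}. \tag{11}
$$
The first inequality says that $z'$ lies in neither ball at $z$. The second follows by adding the two inequalities $\|z'-z\pm s(\nu(z)+\nu(z'))\|^2\ge4s^2$, which express that balls on opposite sides are disjoint.

If $L$ is $2s$-prox-regular, then $\Sigma=\{d_L=s\}$ has the two-ball property of Definition 2, with
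$$
\Omega_1=\{d_L>s\},\qquad\Omega_2=\{d_L<s\},\qquad\nu=-\nabla d_L. \tag{12}
$$
We will take for $L$ the complement of a neighborhood of a set of centers. This is the double offset method, used by Chazal, Cohen-Steiner, Lieutier and Thibert [4] for compact sets of positive $\mu$-reach in $\mathbb R^n$. The next lemma supplies the Hilbert space estimate that we need.

**Lemma 4.** *Let $S$ be $r$-prox-regular with $r<+\infty$, and let $g:S\to X$ be $\frac14$-Lipschitz. Let $R>0$ satisfy $R+2\sup_S\|g\|\le r/16$, and put $K:=\{x-g(x):x\in S\}$. If $L:=\{d_K\ge R\}$ is nonempty, then it is $\frac23R$-prox-regular.*

**Proof.** *A direction of increase for $d_K$.* Fix $y$ with $0<d_K(y)<R$. For every $x\in S$ we have $d_S(y+g(x))<r/16$. By Theorem 1, the map $x\mapsto P_S(y+g(x))$ is a contraction of $S$. Let $x_0$ be its fixed point and $k_0:=x_0-g(x_0)$. Then $y-k_0=Dv$, where $d_K(y)\le D<r/16$ and $v$ is a unit proximal normal to $S$ at $x_0$.

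For $k=x-g(x)\in K$ we have $\|x-x_0\|\le\frac43\|k-k_0\|$. Theorem 1(b) therefore gives
$$
\langle v,k-k_0\rangle\le\frac13\|k-k_0\|+\frac8{9r}\|k-k_0\|^2. \tag{13}
$$
Consider a sequence $(k_l)_{l\ge1}$ in $K$ with $\|y-k_l\|\to d_K(y)$. Let $(t,b)$ be a cluster point of $(\|k_l-k_0\|,\langle v,k_l-k_0\rangle)$. Since $D^2-2Db+t^2=d_K(y)^2\le D^2$, inequality (13) yields
$$
t^2\le2Db\le\tfrac23Dt+\tfrac19t^2.
$$
Thus $t\le\frac34D\le\frac3{64}r$, and (13) gives $b\le\frac38t\le\frac9{32}D$. Consequently,
$$
\liminf_l\frac{\langle v,y-k_l\rangle}{\|y-k_l\|}\ge\frac{23}{32}.
$$

For $\tau>0$ choose $k_\tau\in K$ with $\|y+\tau v-k_\tau\|\le d_K(y+\tau v)+\tau^2$. Then $\|y-k_\tau\|\to d_K(y)$ as $\tau\downarrow0$. By convexity of the norm,
$$
d_K(y+\tau v)+\tau^2\ge d_K(y)+\tau\frac{\langle v,y-k_\tau\rangle}{\|y-k_\tau\|}.
$$
Therefore
$$
\liminf_{\tau\downarrow0}\frac{d_K(y+\tau v)-d_K(y)}\tau\ge\frac{23}{32}>\frac23. \tag{14}
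$$

*An error bound.* Put $f:=(R-d_K)^+$ and let $d_K(y)>0$. Ekeland's variational principle [6] gives a point $y'$ that minimizes $f+\frac23\|\cdot-y'\|$ and satisfies $f(y')+\frac23\|y'-y\|\le f(y)$. In particular $d_K(y')>0$. If $f(y')>0$, then (14) at $y'$ contradicts minimality. So $y'\in L$, and
$$
d_L(y)\le\tfrac32\,(R-d_K(y))^+. \tag{15}
$$

*Prox-regularity.* Let $y,y'\in L$ and $y_\tau:=y+\tau(y'-y)$ for $\tau\in[0,1]$. Every $k\in K$ satisfies $\|y_\tau-k\|^2\ge R^2-\tau\|y'-y\|^2$. By (15), as $\tau\downarrow0$,
$$
d_L(y_\tau)\le\frac{3\tau}{4R}\|y'-y\|^2+o(\tau).
$$
Let $w$ be a unit proximal normal to $L$ at $y$, and choose $a>0$ with $d_L(y+aw)=a$. Then
$$
d_L(y_\tau)\ge a-\|y+aw-y_\tau\|=\tau\langle w,y'-y\rangle+o(\tau).
$$
Hence $\langle w,y'-y\rangle\le\frac3{4R}\|y'-y\|^2$, and Theorem 1 applies. □

**Theorem 3.** *Let $S_1,S_2\subset X$ be $r$-prox-regular, with $0<\delta:=\operatorname{gap}(S_1,S_2)<r<+\infty$. Put $s:=\sqrt{\delta r}/16$. Then*
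$$
\delta=\max_\Sigma\big(\operatorname{gap}(S_1,\Sigma)+\operatorname{gap}(S_2,\Sigma)\big), \tag{16}
$$
*where $\Sigma$ ranges over the $s$-regular hypersurfaces separating $S_1$ and $S_2$. The maximum is attained with both terms equal to $\delta/2$.*

**Proof.** Every segment from $S_1$ to $S_2$ meets $\Sigma$, so the sum in (16) is at most $\delta$. It suffices to find $\Sigma$ with both gaps at least $\delta/2$.

If $\delta\ge2s$, take $\Sigma=\{d_{S_2}=\delta/2\}$. By (12) it is $\delta/2$-regular, hence $s$-regular. So assume $\delta<2s$, and put $\ell:=\sqrt{\delta r}=16s$. Then $\delta<\ell/8$ and $\ell<r/8$.

Use the construction of Sect. 3 with $r_1=r_2=r$ and
$$
\rho_1=\rho_2=\tfrac12\big(\sqrt{\delta(2r-\delta)}-\delta\big)\in[2s,r].
$$
These radii give equality in (1). The proof of Lemma 3 gives $h_1=h_2=H/2$, so $\lambda_1=2/r$ and $1\le r\mu_1\le2$.

We claim that $n_1$ is $2/\ell$-Lipschitz. For two points of $S_1$, let $\Delta$ denote the difference of the corresponding objects in Lemma 2. Put $\eta:=\Delta x+\delta\Delta n$, so that $\Delta p=\Delta x+\Delta u$ and $\Delta q=\eta+\Delta u$. By (2) and (3),
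$$
\langle\Delta n-\lambda_1\Delta u,\Delta p\rangle\ge-\frac{\|\Delta p\|^2}r,\qquad
\langle-\Delta n-\mu_1\Delta u,\Delta q\rangle\ge-\frac{\|\Delta q\|^2}r.
$$
Adding and multiplying by $r$, we find
$$
\begin{aligned}
\ell^2\|\Delta n\|^2&\le\|\Delta x\|^2+\|\eta\|^2+(2-r\mu_1)\langle\eta,\Delta u\rangle-r\mu_1\|\Delta u\|^2\\
&\le\|\Delta x\|^2+\tfrac54\|\eta\|^2\le\tfrac94\big(\|\Delta x\|+\delta\|\Delta n\|\big)^2.
\end{aligned}
$$
Since $\frac23\ell-\delta>\ell/2$, the claim follows.

Now take $g:=2s\,n_1$ and $R:=3s+\delta/2$ in Lemma 4, with $S=S_1$. The map $g$ is $\frac14$-Lipschitz, and $R+2\sup\|g\|\le8s<r/16$. Proposition 1, with $\rho_1'=2s$ and $\rho_2'=s-\delta/2$, shows that $x-\rho_2'n_2(x)\in L$ for every $x\in S_2$. Also $d_K\le2s$ on $S_1$. Hence
$$
d_L\le s-\delta/2\ \text{ on }S_2,\qquad d_L\ge R-2s=s+\delta/2\ \text{ on }S_1.
$$
By Lemma 4, $L$ is $2s$-prox-regular. By (12), $\Sigma:=\{d_L=s\}$ is an $s$-regular separating hypersurface, and its gap to each $S_i$ is at least $\delta/2$. □

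## 5 Optimality of the radii

Two curves of small curvature can wind quickly around each other. This is the source of the product term in (1) and of the square root in Theorem 3. We first record a classical property of short arcs, with a proof.

**Lemma 5.** *Let $0<r<+\infty$, and let $\gamma:[-\Lambda,\Lambda]\to X$ be a $C^2$ curve with $\|\gamma'\|=1$, $\|\gamma''\|\le1/r$ and $2\Lambda<\pi r$. Then its image $S$ is $r$-prox-regular.*

**Proof.** Fix $x\in U_r(S)$ and put $\psi:=\frac12(\|\gamma-x\|^2-r^2)$. Then
$$
\psi''\ge1-\|\gamma-x\|/r\ge-\psi/r^2.
$$
Suppose that the minimum of $\psi$, which is negative, is attained at $t_1<t_2$. With $\phi(t):=\cos(t/r)>0$, we have
$$
\big(\phi^2(\psi/\phi)'\big)'=\phi\,(\psi''+\psi/r^2)\ge0.
$$
So $\psi/\phi$ attains its maximum over $[t_1,t_2]$ at an endpoint. It follows that $\psi<0$, and hence $\psi''>0$, on this interval. This contradicts the minimality of both endpoints. Thus $P_S$ is well defined on $U_r(S)$. It is continuous because $S$ is compact, and Theorem 1 applies. □

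**Theorem 4.** *Assume $\dim X\ge3$ and $0<\delta<\min\{r_1,r_2\}<+\infty$. There are compact $r_i$-prox-regular sets $S_i$ with gap $\delta$ and the following properties.*

(a) *For reals $\rho_1,\rho_2\ge0$, formula (9) holds only if (1) holds.*

(b) *If $r_1=r_2=r$, formula (16) fails for every $s>\sqrt{\delta r/2}$.*

(c) *If $r_1=r_2=r>2\delta$ and $\dim X=3$, no $s$-regular hypersurface with $s\ge4\sqrt{\delta r}$ separates $S_1$ and $S_2$.*

**Proof.** Take orthonormal vectors $e_1,e_2,e_3$, and let $e(t):=\cos t\,e_1+\sin t\,e_2$. Put
$$
\omega:=\delta\Big(\frac1{r_1-\delta}+\frac1{r_2-\delta}\Big)^{-1},\qquad a_i:=\frac\omega{r_i-\delta},\qquad\tau:=\sqrt{\omega+a_1a_2}.
$$
Then $a_1+a_2=\delta$. Consider the helices
$$
\gamma_1(t):=-a_1e(t)+\tau te_3,\qquad\gamma_2(t):=a_2e(t)+\tau te_3.
$$
The curvature of $\gamma_i$ is $a_i/(a_i^2+\tau^2)=a_i/(a_i\delta+\omega)=1/r_i$.

Let $S_i:=\gamma_i([-t_0,t_0])$, where $t_0>0$ is chosen so that $S_i$ has length less than $\pi r_i$. By Lemma 5, $S_i$ is $r_i$-prox-regular; if $r_i=+\infty$, it is a segment. When $r_1=r_2=r$, both curves have speed $\sqrt{\tau^2+\delta^2/4}=\sqrt{\delta r/2}$. In case (c) we can therefore take $t_0=\pi$.

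For $b_1,b_2\ge0$ we have
$$
\|b_1e(t)+b_2e(t')+\tau(t'-t)e_3\|^2=(b_1+b_2)^2+\tau^2(t'-t)^2-2b_1b_2\big(1-\cos(t'-t)\big). \tag{17}
$$
Take $b_i=a_i$. Since $\tau^2\ge a_1a_2$, the gap of $S_1$ and $S_2$ is $\delta$, and every pair $(\gamma_1(t),\gamma_2(t))$ attains it.

(a) Suppose that an admissible pair $(K_1,K_2)$ in (9) has value $\delta$. The argument for (10) did not use (1). Hence, for $|t|\le t_0$,
$$
-(a_1+\rho_1)e(t)+\tau te_3\in K_1,\qquad(a_2+\rho_2)e(t)+\tau te_3\in K_2.
$$
So the expression (17), with $b_i=a_i+\rho_i$, is at least $(b_1+b_2)^2$. Letting $t'-t\to0$ gives $b_1b_2\le\tau^2$, that is,
$$
a_2\rho_1+a_1\rho_2+\rho_1\rho_2\le\omega.
$$
Division by $\omega$ gives (1).

For (b) and (c), let $\Sigma$ be an $s$-regular separating hypersurface. Let $z(t)$ be its first point on the segment from $\gamma_1(t)$ to $\gamma_2(t)$, and put $\nu_t:=\nu(z(t))$.

(b) Suppose that the gaps $g_i:=\operatorname{gap}(S_i,\Sigma)$ add up to $\delta$. Then $z(t)=\gamma_1(t)+g_1e(t)$ and $0<g_1<\delta$. The ball $B(\gamma_1(t),g_1)$ lies in $\Omega_1$, so it misses $B(z(t)+s\nu_t,s)$. This forces $\nu_t=e(t)$. By (11),
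$$
s\le\|z'(0)\|=\sqrt{\tau^2+(g_1-\delta/2)^2}\le\sqrt{\delta r/2}.
$$

(c) The points of the segment before $z(t)$ lie in $\Omega_1$, so $\langle\nu_t,e(t)\rangle\ge0$. For $|t|\le\pi$ we have
$$
\|z(t)-z(0)\|\le M:=\sqrt{\pi^2\tau^2+\delta^2}.
$$
By (11), $\langle\nu_0,e(t)\rangle\ge-M/s$ for all such $t$. Hence the component of $\nu_0$ in the span of $e_1,e_2$ has norm at most $M/s$. The first inequality in (11), applied to $z(0)$ and $z(\pi)$, then gives
$$
\pi\tau\,|\langle\nu_0,e_3\rangle|\le\Big(\frac M2+\delta\Big)\frac Ms.
$$
Since $\tau^2=\delta(2r-\delta)/4>3\delta^2/4$, we have $\delta<\frac65\tau$ and $M<\frac72\tau$. Thus $M/2+\delta<\pi\tau$, and $|\langle\nu_0,e_3\rangle|\le M/s$. As $\|\nu_0\|=1$ and $2\tau^2<\delta r$, we conclude that $s\le\sqrt2\,M<4\sqrt{\delta r}$. □
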